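# THE COST OF A LARGE PENALTY PARAMETER IN THE DISCRETE-TIME LQRE ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how the iteration count of the LQRE (iterative LQR) algorithm depends on the parameter $K$ of a quadratic penalty for linear constraints. The analysis is local, at a regular solution of a smooth problem, for a fixed starting control and accuracy $1/K$. We assume that the limiting undamped iteration has a simple dominant eigenvalue $1-\mu$, with $0<\mu<1/2$, and that the closed-loop curvature of the constraints is nonzero along its eigenvector. For a set of starting controls of density one at the solution, the count is of order $\ln K$ if $\mu>1/4$. If $\mu<1/4$, it is of order exactly $K^\theta$, where
$$\frac1\theta=2+\frac{2\mu}{1-2\mu}\log_2\frac{3-8\mu}{1-4\mu}.$$
In the latter case, no choice of step lengths in $(0,1]$ that passes the algorithm's acceptance test lowers the exponent below $(1-4\mu)/(2-4\mu)$, and this value is the infimum. Every $\theta\in(0,1/2)$ occurs for a scalar system with three stages.

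## 1. Introduction

This paper measures the effect of a large penalty parameter on a Riccati-based method for discrete-time optimal control.

Nedeljković [13] introduced the discrete-time LQRE algorithms, first-order relatives of the differential dynamic programming of Jacobson and Mayne [9]. We study the version that uses the Jacobians of the dynamics, now usually called iterative LQR [11]. It is argued in [13, Section 7] that these algorithms are well suited to linear constraints, because a quadratic penalty for such constraints is absorbed exactly into the Riccati equation. No estimate of the number of iterations is given there.

Several later results bear on this question. Baumgärtner, Messerer and Diehl [2] characterize the local rate of undamped iterative LQR by the reduced Hessian. Roulet, Srinivasa, Fazel and Harchaoui [14] give upper complexity bounds for regularized versions when the linearized dynamics are surjective. El Bourkhissi and Necoara [4] analyse a regularized Gauss–Newton method for a quadratic penalty function. From a nearly feasible start and at a fixed gradient tolerance, their upper bound grows like $\sqrt K$. Goyens and Grapiglia [7] give upper bounds for the complete penalty method.

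It is also well known that curved constraints can force short steps. The classical instance is the effect found by Maratos [12]. Gulliksson, Söderkvist and Wedin [8] design a special merit function for heavily weighted least squares. Jarre [10] proves a lower bound for descent methods in one particular curved valley, and Brooks [3] reports empirical power laws in the width of a valley. We know of no earlier lower bound in $K$ for iterative LQR, nor of an exact exponent that varies continuously with the problem.

We obtain matching upper and lower bounds for each individual problem satisfying the assumptions of Section 2. Informally, the step that the algorithm can accept is proportional to the constraint violation divided by the square of the error along the constraint surface. The acceptance test forces the violation to decay at a rate of at least $1/2$ per unit of step length, while the squared error decays at rate $2\mu$. If $\mu<1/4$, the iterates become feasible too early and the steps collapse. This happens although the undamped iteration converges locally at a rate that is uniform in $K$.

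Our lower bounds concern a fixed start and a large $K$. They do not apply when $K$ is raised gradually with warm starts (Remark 8.2). The cases $\mu=1/4$ and $\mu\ge1/2$ are not treated.

Section 2 gives the assumptions and Section 3 states the algorithm and the results. Section 4 collects estimates for one iteration. The exponent is derived in Section 5 and extended to typical starting controls in Section 6. Section 7 deals with arbitrary step lengths, and Section 8 contains an example.

## 2. Definitions and assumptions

Let $u=(u_0,\dots,u_{N-1})$, $u_k\in R^m$, and let the states $x_k\in R^n$ satisfy $x_{k+1}=f_k(x_k,u_k)$, with $x_0$ given. The problem is to minimize
$$J(u)=\sum_{k=0}^{N-1}L_k(x_k,u_k)+F(x_N)$$
subject to
$$\Gamma_kx_k+\Pi_ku_k-\gamma_k=0,\qquad k=0,\dots,N-1. \tag{2.1}$$
All data are $C^\infty$. The number of constraints may vary with $k$, and some stages may have none. Let $G(u)$ be the vector of all left-hand sides of (2.1), regarded as a function of $u$. Put
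$$J_K\triangleq J+\tfrac12K|G|^2,\qquad h\triangleq1/K .$$

The algorithm uses weights $Q_k,P_k,R_k,Q_N$, which may depend smoothly on the nominal trajectory but not on $K$. We require
$$\begin{pmatrix}Q_k&P_k^T\\P_k&R_k\end{pmatrix}\ge0,\qquad R_k>0,\qquad Q_N\ge0 .$$
With $X_k\triangleq\partial x_k/\partial u$, define the symmetric matrix $H(u)$ by
$$w^THw=\sum_{k=0}^{N}(X_kw)^TQ_kX_kw+\sum_{k=0}^{N-1}\big(2w_k^TP_kX_kw+w_k^TR_kw_k\big).$$
It is positive definite, as one sees from the first stage at which $w_k\ne0$. Put $H_K\triangleq H+KG'^TG'$.

Consider the linear-quadratic problem whose system matrices are the Jacobians of $f_k$ and whose stage weights are
$$Q_k+K\Gamma_k^T\Gamma_k,\qquad P_k+K\Pi_k^T\Gamma_k,\qquad R_k+K\Pi_k^T\Pi_k ,$$
with terminal weight $Q_N$. Let $\Lambda_k$ be its Riccati feedback gains. For $w\in R^{Nm}$, let $\Psi_h(u,w)$ be the control $\tilde u$ generated by
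$$\tilde u_k=u_k+w_k+\Lambda_k(\tilde x_k-x_k-X_kw),\qquad \tilde x_{k+1}=f_k(\tilde x_k,\tilde u_k),\qquad\tilde x_0=x_0. \tag{2.2}$$

Let $u^*$ and $\lambda^*$ satisfy $G(u^*)=0$ and $\nabla J(u^*)+G'(u^*)^T\lambda^*=0$. We make three assumptions.

**(H1)** $G'(u^*)$ has full row rank, and for each $k$ the matrix $\partial G/\partial(u_k,\dots,u_{N-1})$ has constant rank near $u^*$.

**(H2)** Restrict the quadratic forms $\nabla^2(J+\lambda^{*T}G)(u^*)$ and $H(u^*)$ to $\ker G'(u^*)$. The least eigenvalue $\mu$ of the first relative to the second is simple and satisfies $0<\mu<1/2$. All other eigenvalues are less than $2-\mu$.

Let $v$ be an eigenvector for $\mu$. By Lemma 1 below, $\Psi_h$ extends smoothly to $h=0$. The *closed-loop curvature* is the vector-valued quadratic form $\kappa$ defined by
$$G(\Psi_0(u^*,w))=G'(u^*)w+\kappa(w)+O(|w|^3).$$

**(H3)** $\kappa(v)\ne0$.

A set has *density one* at $u^*$ if the fraction that it occupies of a ball about $u^*$ tends to one as the radius tends to zero. The letters $c,C$ denote positive constants, independent of $K$ and of the iteration number, which may change from line to line. We write $A\asymp B$ for $cB\le A\le CB$. All assertions are for sufficiently large $K$.

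## 3. Statement of the algorithm and of the results

Fix $0<\sigma\le1/2$ and $0<b<1$.

STEP 1. Choose a starting control $u=u^0$.

STEP 2. Compute the gains $\Lambda_k$, the direction $d=-H_K^{-1}\nabla J_K$, and $\Delta=d^TH_Kd$. If $\Delta\le1/K$, stop.

STEP 3. Find the first $\varepsilon$ among $1,b,b^2,\dots$ for which $u_+=\Psi_h(u,\varepsilon d)$ passes the Armijo test [1]
$$J_K(u_+)-J_K(u)+\sigma\varepsilon\Delta<0. \tag{3.1}$$

STEP 4. Replace $u$ by $u_+$ and return to Step 2.

REMARK 3.1. For $\sigma=b=1/2$ this is the algorithm of [13], with a positive stopping tolerance. In the notation of that paper, $\Lambda_k=-\bar V_k^{-1}\bar W_k$. Writing $\hat w_k=w_k-\Lambda_kX_kw$, its formula (4.6) and the Riccati equation give
$$\nabla J_K^Tw=\sum\bar\beta_k^T\bar V_k\hat w_k,\qquad w^TH_Kw=\sum\hat w_k^T\bar V_k\hat w_k .$$
Hence $\hat d_k=-\bar\beta_k$, and the trial controls and $\Delta$ agree with those of [13]. By (4.5) below, our tolerance corresponds to an error $O(1/K)$ in cost, which is the order of the error made by the penalty approximation itself.

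Let $T$ be the number of iterations performed before stopping. Assumptions (H1)–(H3) are in force in all three theorems.

THEOREM 1. *Let $\sigma=b=1/2$. There is a set of density one at $u^*$ such that, for each $u^0$ in it,*
$$T\asymp\begin{cases}K^\theta,&0<\mu<1/4,\\ \ln K,&1/4<\mu<1/2,\end{cases}\qquad \frac1\theta=2+\frac{2\mu}{1-2\mu}\log_2\frac{3-8\mu}{1-4\mu}.$$
*The constants may depend on $u^0$.*

THEOREM 2. *For general $\sigma$ and $b$ there is an open set $\mathcal U$, independent of $b$ and of positive density at $u^*$, on which $T\asymp\ln K$ if $\mu>\sigma/2$, and $T\asymp K^\theta$ if $\mu<\sigma/2$, where*
$$\frac1\theta=2+\frac{2\mu}{1-2\mu}\,\log_{1/b}\frac{1-2\mu-b(1-\sigma)}{b(\sigma-2\mu)}. \tag{3.2}$$
*These estimates are uniform for $u^0$ in compact subsets of $\mathcal U$.*

A *run* is any sequence $u^{i+1}=\Psi_h(u^i,\varepsilon_id(u^i))$ with $\varepsilon_i\in(0,1]$, stopped as in Step 2. It is *admissible* if every step passes (3.1). The steps may be chosen with complete knowledge of the problem.

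THEOREM 3. (i) *Let $\mu<\sigma/2$. For each $u^0$ in a set of density one at $u^*$, there is $c>0$ such that every admissible run has*
$$T\ge cK^{\theta_*},\qquad\theta_*\triangleq\frac{\sigma-2\mu}{2(\sigma-\mu)}.$$

(ii) *There are feasible controls arbitrarily near $u^*$ from which every run that never increases $J_K$ has $T\ge c\sqrt K$.*

(iii) *From every start near $u^*$, Steps 1–4 give $T=O(\sqrt K)$, and the run with all $\varepsilon_i=1$ gives $T=O(\ln K)$.*

REMARK 3.2. As $b\to1$, the exponent (3.2) tends to $\theta_*$. A set of density one must meet $\mathcal U$, so the exponent in Theorem 3(i) cannot be increased. Part (ii) is a rigorous form of the familiar estimate for a narrow valley. It shows that the worst start can be slower than the typical one by a power of $K$.

## 4. Estimates at each iteration

LEMMA 1. *The gains $\Lambda_k$ and the map $\Psi_h$ extend smoothly to $h=0$ for $u$ near $u^*$, and $\Psi_h(u,w)=u+w+O(|w|^2)$.*

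PROOF. The vector $\Lambda_kz$ is the first block of the minimizer $w=(w_k,\dots,w_{N-1})$ of
$$\tfrac12w^T\hat Hw+w^T\hat Pz+\tfrac12K|Dw+\hat\Gamma z|^2 .$$
Here $\hat H$ is a principal submatrix of $H$, the matrix $D$ is the one in (H1), and $\hat P,\hat\Gamma$ are smooth in $u$. By constancy of rank, $D=U\hat D$ with smooth factors, where $U$ has orthonormal columns and $\hat D$ has full row rank. The minimizer solves
$$\hat Hw+\hat D^T\nu=-\hat Pz,\qquad\hat Dw-h\nu=-U^T\hat\Gamma z,$$
and this system is nonsingular at $h=0$. Induction on $k$ in (2.2) gives $\tilde x_k-x_k-X_kw=O(|w|^2)$, which proves the last assertion. ∎

We use the classical path of penalty minimizers [5] and the augmented form of the equation for $d$ [6]. By (H1), (H2) and the implicit function theorem, there are smooth $u_h,\lambda_h$, equal to $u^*,\lambda^*$ at $h=0$, such that
$$\nabla\mathcal L_h(u_h)=0,\qquad G(u_h)=h\lambda_h,\qquad\text{where }\mathcal L_h\triangleq J+\lambda_h^TG .$$
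Put $\xi\triangleq u-u_h$ and $r\triangleq G(u)-h\lambda_h$. Then $J_K=\mathcal L_h+\frac12K|r|^2+\text{constant}$, and $d$ is determined by
$$Hd+G'^T\nu=-\nabla\mathcal L_h,\qquad G'd-h\nu=-r. \tag{4.1}$$
Thus $d$ and $\nu$ are smooth in $(u,h)$ up to $h=0$, and they vanish at $u_h$.

Let $M\triangleq-\partial d/\partial u$ at $(u^*,0)$. Differentiating (4.1) shows that $G'(u^*)M=G'(u^*)$, and that on $\ker G'(u^*)$ the eigenvalues and eigenvectors of $M$ are those in (H2). The remaining eigenvalues equal $1$.

Scale $v$ so that $\hat\kappa\triangleq\kappa(\mu v)$ is a unit vector. Let $Z$ be the $M$-invariant complement of $v$. By (H2), the spectral radius of $I-M$ on $Z$ is less than $1-\mu$. We may therefore choose an inner product on controls, with norm $\|\cdot\|$, in which $v$ is a unit vector orthogonal to $Z$ and, for some $\mu'>\mu$,
$$\|(I-\varepsilon M)\zeta\|\le(1-\varepsilon\mu')\|\zeta\|,\qquad\zeta\in Z,\quad0\le\varepsilon\le1 .$$
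In particular, $\|I-\varepsilon M\|=1-\varepsilon\mu$. A subscript $+$ will denote a value at the trial control $\Psi_h(u,\varepsilon d)$.

LEMMA 2. *Uniformly for small $\xi$, small $h>0$ and $\varepsilon\in(0,1]$,*
$$\xi_+=(I-\varepsilon M)\xi+O\big(\varepsilon(\|\xi\|+h)\|\xi\|\big), \tag{4.2}$$
$$r_+=(1-\varepsilon)r+\varepsilon^2\kappa(M\xi)+O\big(\varepsilon^2\|\xi\|^3+\varepsilon h\|\xi\|\big), \tag{4.3}$$
$$2h\big[J_K(u_+)-J_K(u)+\sigma\varepsilon\Delta\big]=|r_+|^2-(1-2\sigma\varepsilon)|r|^2+O(\varepsilon h\|\xi\|^2), \tag{4.4}$$
$$\Delta\asymp J_K(u)-J_K(u_h)\asymp\|\xi\|^2+K|r|^2. \tag{4.5}$$
*The first two relations also hold for $h=0$. Every step length tried in Step 3 satisfies*
$$\varepsilon\ge c\min\Big\{1,\frac{|r|+\sqrt h\,\|\xi\|}{\|\xi\|^2}\Big\}. \tag{4.6}$$

PROOF. We have $d=-M\xi+O((\|\xi\|+h)\|\xi\|)$ and $G'd=-r+O(h\|\xi\|)$. Lemma 1 gives (4.2), and also
$$G(\Psi_h(u,w))=G(u)+G'(u)w+\kappa(w)+O\big((\|\xi\|+h+\|w\|)\|w\|^2\big).$$
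Putting $w=\varepsilon d$ yields (4.3).

Next, $\Delta=d^THd+K|r-h\nu|^2$, where $r,\nu=O(\|\xi\|)$ and $\|d\|\asymp\|\xi\|$. This gives the estimate of $\Delta$ in (4.5), and also $h\Delta=|r|^2+O(h\|\xi\|^2)$. Since $\mathcal L_h(u_+)-\mathcal L_h(u)=O(\varepsilon\|\xi\|^2)$, we obtain (4.4). By (H2), the matrix $\nabla^2\mathcal L_0+K_0G'^TG'$ is positive definite at $u^*$ for some fixed $K_0$. Taylor expansion of $\mathcal L_h+\frac12K_0|r|^2$ about $u_h$ gives the rest of (4.5) for $K\ge2K_0$.

Finally put $\tau=|r|+\sqrt h\|\xi\|$ and $z=\varepsilon\|\xi\|^2/\tau$. Then $\Delta\asymp K\tau^2$, $G'd=O(\tau)$ and $r_+=r+\varepsilon G'd+O(\varepsilon z\tau)$. Expanding $\mathcal L_h$ and $\frac12K|r|^2$ separately gives
$$J_K(u_+)-J_K(u)=-\varepsilon\Delta\,\big(1+O(\varepsilon+z+z^2)\big).$$
So (3.1) holds whenever $\varepsilon$ and $z$ are below a fixed constant, and (4.6) follows. ∎

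Fix a small ball $\mathcal B$ about $u^*$. By (4.2), every run from $\mathcal B$ satisfies
$$\|\xi_{i+1}\|\le(1-\tfrac12\mu\varepsilon_i)\|\xi_i\|, \tag{4.7}$$
so Lemma 2 applies throughout the run. Define the *time* $t_i\triangleq\sum_{l<i}\varepsilon_l$. We shall use two elementary facts.

(E1) $\sum_i\varepsilon_ie^{-c|t_i-t_j|}\le C$ for every $j$, by comparison with an integral.

(E2) Suppose that $z_0\le C$ and $z_{i+1}\le(1-p_i)z_i+Cp_ie^{-ct_i}$, where $c\varepsilon_i\le p_i\le1$. Then $z_i\le2Ce^{-ct_i/2}$, by induction.

LEMMA 3. *An admissible run from $\mathcal B$ has $t_i\le C\ln K$ for all $i\le T$. For Steps 1–4 and any $j\le T$,*
$$T\le j+C\big(\ln K+\sqrt K\,\|\xi_j\|\big).$$

PROOF. By (3.1) and (4.5), each step multiplies $J_K(u)-J_K(u_h)$ by at most $1-c\varepsilon_i$. Hence $h<\Delta_i\le CKe^{-ct_i}$ for $i<T$, which proves the first assertion. By (4.6), $1\le C\varepsilon_i(1+\sqrt K\|\xi_i\|)$. Sum this over $j\le i<T$, using (4.7) and (E1). ∎

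Write $\xi=yv+\zeta$ with $\zeta\in Z$. For a small $\delta>0$, define
$$\mathcal C\triangleq\{\xi:0<|y|<\delta^2,\ \|\zeta\|<\delta|y|\},\qquad\omega\triangleq\frac{\|\zeta\|}{|y|},\qquad\chi\triangleq|y|+\omega+h^{1/4}.$$
Then $\chi\le3\delta$ on $\mathcal C$ when $h\le\delta^4$. The choice of $\delta$ will depend only on the problem and on $\sigma$.

LEMMA 4. *Let $\xi\in\mathcal C$, $0\le h\le\delta^4$ and $\varepsilon\in(0,1]$. Then $\xi_+\in\mathcal C$ and*
$$y_+/y=1-\varepsilon\mu+O(\varepsilon\chi)\in[\,1-\tfrac12\varepsilon,\ 1-\tfrac12\mu\varepsilon\,], \tag{4.8}$$
$$r_+=(1-\varepsilon)r+\varepsilon^2y^2(\hat\kappa+O(\chi))+O(\varepsilon h|y|), \tag{4.9}$$
*with constants independent of $\delta$. An admissible run with $\xi_0\in\mathcal C$ has $\chi_i\le Ce^{-ct_i}$ for $i\le T$.*

PROOF. The displayed relations follow from (4.2) and (4.3). Since $\mu'>\mu$, (4.2) also gives
$$\omega_+\le(1-c\varepsilon)\omega+C\varepsilon(|y|+h).$$
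As $|y|+h\le2\delta^2$, we get $\omega_+<\delta$. Along an admissible run, $|y_i|\le Ce^{-ct_i}$ by (4.8), and $h^{1/4}\le e^{-ct_i}$ by Lemma 3. Now (E2) applies to $\omega_i$. ∎

In particular, (4.8) gives $|y_+|\ge e^{-\varepsilon}|y|$ and $y_+^2\ge(1-\varepsilon)y^2$.

LEMMA 5. *There is a set $\mathcal D\subset\mathcal B$ of density one at $u^*$ with the following property. For each $u^0\in\mathcal D$ there are $t_*,c>0$ such that, for all small $h\ge0$, arbitrary steps in $(0,1]$, and all $i$ with $t_i\le t_*+1$:*

(a) *$|y_i|\ge c$, and $\xi_i\in\mathcal C$ if $t_i\ge t_*$;*

(b) *$|r_i|\ge c$ if all the preceding steps are at most $1/2$.*

PROOF. Let $\mathcal D_j$ consist of the unit vectors $w$ for which both $|G'(u^*)w|$ and the modulus of the $v$-component are at least $1/j$. For such $w$, put $w^i=\prod_{l<i}(I-\varepsilon_lM)w$. The $v$-component of $w^i$ has modulus at least $e^{-t_i}/j$, and its ratio $\omega$ is at most $je^{-(\mu'-\mu)t_i}$. Also
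$$G'(u^*)w^i=\prod_{l<i}(1-\varepsilon_l)\,G'(u^*)w,$$
where the product is at least $e^{-2t_i}$ if the steps are at most $1/2$.

Choose $t_*$ so that $je^{-(\mu'-\mu)t_*}<\delta/2$. If $u^0=u^*+sw$ and $t_i\le t_*+1$, then (4.2) gives
$$\xi_i=sw^i+O(s^2+h),\qquad r_i=sG'(u^*)w^i+O(s^2+h).$$
So (a) and (b) hold for $0<s<s_j$, where $s_j>0$ depends only on $j$. Let $\mathcal D$ be the union over $j$ of these starting controls. It has density one because the sets $\mathcal D_j$ exhaust the unit sphere up to a null set. ∎

## 5. Proof of the exact exponent

We prove Theorem 2 with
$$\mathcal U\triangleq\{u:u-u^*\in\mathcal C,\ \hat\kappa^TG(u)>0\}.$$
The linear form $\hat\kappa^TG'(u^*)$ is nonzero and vanishes on $v$, so $\mathcal U$ has positive density. Let $u^0$ range over a compact subset of $\mathcal U$. For large $K$ we have $\xi_0\in\mathcal C$, $|y_0|\ge c$ and $\hat\kappa^Tr_0\ge c$.

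**Reduction to a scalar recursion.** By (4.5), there is $C_0\ge1$ with $|y_T|\le C_0\sqrt h$. Let $T'\le T$ be the first index with $|y_{T'}|\le C_0\sqrt h$. Lemma 3 and (4.8) give
$$c\ln K\le t_{T'}\le T'\le T\le T'+C\ln K. \tag{5.1}$$
Consider iterations $i<T'$, and put
$$\rho\triangleq\hat\kappa^Tr,\qquad q\triangleq\rho/y^2,\qquad\ell\triangleq\sqrt h/|y|<1 .$$
By (4.6), each step tried is at least $c\ell$. Thus $\varepsilon h|y|\le C\sqrt h\,\varepsilon^2y^2$, and the last term of (4.9) is absorbed by the term $h^{1/4}$ in $\chi$. For each step tried, therefore,
$$r_+=(1-\varepsilon)r+\varepsilon^2y^2(\hat\kappa+O(\chi)),\qquad q_+=\frac{(1-\varepsilon)q+\varepsilon^2(1+O(\chi))}{(1-\varepsilon\mu+O(\varepsilon\chi))^2}. \tag{5.2}$$
In particular $q$ stays positive. Since $\mu<1/2$,
$$(1-\varepsilon)q+\tfrac12\varepsilon^2\le q_+\le(1-c\varepsilon)q+C\varepsilon^2. \tag{5.3}$$
The upper bound keeps $q$ bounded. The lower bound gives $\min\{q_+,\frac18\}\ge e^{-2\varepsilon}\min\{q,\frac18\}$, on treating $\varepsilon\le1/2$ and $\varepsilon>1/2$ separately. Together with (4.6), these facts yield
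$$ce^{-2t_i}\le q_i\le C,\qquad q_{i+1}\ge cq_i,\qquad\varepsilon_i\ge c(q_i+\ell_i). \tag{5.4}$$

The residual aligns with $\hat\kappa$. To see this, let $\alpha\triangleq|r-\rho\hat\kappa|/\rho$ and $p\triangleq1-(1-\varepsilon)\rho/\rho_+$. By (5.2) and (5.4),
$$\alpha_+\le(1-p)\alpha+Cp\chi,\qquad1\ge p\ge\frac{\varepsilon^2/2}{q+\varepsilon^2/2}\ge c\varepsilon .$$
Lemma 4 and (E2) now give
$$\chi_i+\alpha_i\le Ce^{-ct_i}. \tag{5.5}$$

Define
$$a\triangleq1-2\mu,\qquad g\triangleq\frac{\ell^2}{q^2}=\frac h{q^2y^2},\qquad\eta\triangleq\chi+\alpha+q+g .$$
Let $\lfloor x\rfloor_b$ be the largest integer power of $b$ not exceeding $x$.

LEMMA 6. *If $\eta$ is sufficiently small, the accepted step satisfies*
$$\varepsilon=\big\lfloor(1-\sigma)q(1+O(\eta))\big\rfloor_b,\qquad\ln\frac q{q_+}=\varepsilon\Big(a-\frac\varepsilon q+O(\eta)\Big). \tag{5.6}$$

PROOF. For a step tried, put $z=\varepsilon/q$. Substitute (5.2) in (4.4) and divide by $2\varepsilon|r|^2$. The test becomes
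$$-(1-\sigma)+\tfrac12\varepsilon+\big((1-\varepsilon)z+\tfrac12\varepsilon z^2\big)(1+O(\eta))+O(g)<0 .$$
If $z\ge2$, then $(1-\varepsilon)z+\frac12\varepsilon z^2\ge2$, and the step is rejected. If $z<2$, then $\varepsilon<2q$, and the left-hand side equals $z-(1-\sigma)+O(\eta)$.

The accepted step therefore satisfies $\varepsilon\le(1-\sigma+C\eta)q<1$. Its rejected predecessor satisfies $\varepsilon/b\ge(1-\sigma-C\eta)q$. This proves the first formula. The second follows from (5.2), since $\varepsilon=O(q)$. ∎

**The case $\mu>\sigma/2$.** Here $a<1-\sigma$. Fix $\vartheta>1$ with $\vartheta^2<\min\{1/b,(1-\sigma)/a\}$. By Lemma 6, there is $\bar\eta>0$ such that, for every $q_*$ of the form $b^j/(1-\sigma)$,
$$\eta\le\bar\eta\ \text{ and }\ \vartheta q_*\le q\le\vartheta^2q_*\quad\Longrightarrow\quad\varepsilon=b^j\ \text{ and }\ q_+>q. \tag{5.7}$$
By (5.5), there is a constant $\bar t$ such that $\chi_i+\alpha_i\le\bar\eta/3$ whenever $t_i\ge\bar t$. Choose $q_*$, independently of $K$, so small that:

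- $\vartheta^2q_*\le\bar\eta/3$;
- $q_i\ge\vartheta q_*$ whenever $t_i\le\bar t+1$;
- $q>\vartheta^2q_*$ implies $q_+\ge\vartheta q_*$.

The second requirement can be met by (5.4). The third can be met because the lower bound in (5.3) is nondecreasing in $q$ and is at least $q-q^2/2$.

Induction using (5.7) shows that $q_i\ge\vartheta q_*$ for as long as $\ell_i^2\le\bar\eta q_*^2/3$. Since $\ell_i$ increases, $q_i+\ell_i\ge c$ for all $i<T'$. By (5.4) the steps are bounded below, so $T'\le Ct_{T'}\le C\ln K$. With (5.1), this proves $T\asymp\ln K$.

**The case $\mu<\sigma/2$.** Fix a small $\bar\eta>0$. Let $i_1$ be the first index with $g>\bar\eta$, or $T'$ if there is no earlier one. For $i<i_1$, (4.4) and (4.8) give
$$|r_+|^2\le(1-2\sigma\varepsilon+C\bar\eta\varepsilon)|r|^2,\qquad y_+^4\ge(1-4\mu\varepsilon-C\delta\varepsilon)y^4,$$
where $C$ depends only on the problem. Since $4\mu<2\sigma$, each of these steps multiplies $|r|/y^2$ by at most $1-c\varepsilon$ when $\delta$ and $\bar\eta$ are small. Hence
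$$q_i\le Ce^{-ct_i},\qquad i\le i_1. \tag{5.8}$$

By (4.8) and (5.4), $g$ grows by at most a bounded factor in one step. As $g_0=O(h)$, it follows that $g_{i_1}\le C$. If $i_1=T'$, then $g_{i_1}\ge(C_0q_{T'})^{-2}$, which tends to infinity by (5.1) and (5.8). Thus, for large $K$,
$$i_1<T',\qquad g_{i_1}\asymp1. \tag{5.9}$$

By (5.5) and (5.8), there is a constant $\bar t$ such that $\chi_i+\alpha_i+q_i\le\bar\eta$ when $t_i\ge\bar t$ and $i\le i_1$. Let $i_0$ be the first index with $t_{i_0}\ge\bar t$. Up to that index, $q_i\asymp|y_i|\asymp\varepsilon_i\asymp1$ and $g_i=O(h)$. So $i_0=O(1)$ and $i_0<i_1$, and Lemma 6 applies for $i_0\le i<i_1$.

Put $s_i=-\ln q_i$ and $S=s_{i_1}$, and define
$$\psi(s)\triangleq e^s\lfloor(1-\sigma)e^{-s}\rfloor_b,\qquad\phi(s)\triangleq\frac1{a-\psi(s)}.$$
Both functions have period $\ln(1/b)$. Between consecutive jumps, $\psi'=\psi$ and $\psi$ increases from $b(1-\sigma)$ to $1-\sigma$. Since $a-\psi\ge\sigma-2\mu>0$, the function $\phi$ is bounded above and below by positive constants, and is Lipschitz between jumps. Its mean is
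$$\bar\phi=\frac1{\ln(1/b)}\int_{b(1-\sigma)}^{1-\sigma}\frac{d\psi}{\psi(a-\psi)}=\frac1a\log_{1/b}\frac{a-b(1-\sigma)}{b(\sigma-2\mu)}. \tag{5.10}$$

For $i_0\le i<i_1$, formula (5.6) can be written
$$\varepsilon_i=\big(\phi(s_i')+O(\eta_i)\big)(s_{i+1}-s_i),\qquad|s_i'-s_i|\le C\eta_i. \tag{5.11}$$
In particular $s_{i+1}-s_i\asymp\varepsilon_i\asymp e^{-s_i}$. Consequently
$$i_1-i_0\asymp\sum_{i=i_0}^{i_1-1}e^{s_i}(s_{i+1}-s_i)\asymp e^S-e^{s_{i_0}}. \tag{5.12}$$

We next show that the errors in (5.11) have a bounded total effect. We have $t_i-t_{i_0}\asymp s_i-s_{i_0}$ and $s_{i_0}=O(1)$. Since $|y_i|$ decreases, $g_i\le g_{i_1}e^{-2(S-s_i)}$. Hence, for $s\in[s_i,s_{i+1}]$,
$$\eta_i+|s_i'-s|\le CE(s),\qquad E(s)\triangleq e^{-cs}+e^{-2(S-s)}.$$
It follows that $|\phi(s_i')-\phi(s)|\le CE(s)$ unless $s$ is within $CE(s)$ of a jump of $\phi$. The jumps are equally spaced, and $E$ varies by a bounded factor over a period. So the measure of the exceptional points is bounded by two geometric series, and is $O(1)$. The integral of $E$ over $[s_{i_0},S]$ is also $O(1)$. Summing (5.11), we obtain
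$$t_{i_1}=\int_{s_{i_0}}^S\phi(s)\,ds+O(1)=\bar\phi S+O(1).$$

By (5.5), (5.8) and (E1), the sum $\sum_{i<i_1}\varepsilon_i(\varepsilon_i+\chi_i)$ is bounded. Thus (4.8) gives
$$\ln|y_{i_1}|=-\mu t_{i_1}+O(1)=-\mu\bar\phi S+O(1).$$
But (5.9) says that $q_{i_1}|y_{i_1}|\asymp K^{-1/2}$. Therefore
$$(1+\mu\bar\phi)S=\tfrac12\ln K+O(1).$$
By (5.10), this means $e^S\asymp K^\theta$, with $\theta$ as in (3.2). Hence $i_1\asymp K^\theta$ by (5.12). Finally $\sqrt K|y_{i_1}|\asymp e^S$, so Lemma 3 bounds the number of remaining iterations by $CK^\theta$. Theorem 2 is proved. ∎

## 6. Proof for typical starting controls

Let $\sigma=b=1/2$. To prove Theorem 1, we show that almost every start in $\mathcal D$ leads into $\mathcal U$. The obstacle is that, in the limit $K=\infty$, the iterates might converge to a feasible point from the side where $\hat\kappa^TG<0$. We show that this can happen only on a null set of Cantor type.

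**The exceptional set.** Let $\Phi_\varepsilon(u)\triangleq\Psi_0(u,\varepsilon d)$, with $d$ evaluated at $h=0$. This map takes $\mathcal B$ into itself, and its derivative is $I-\varepsilon M+O(\varepsilon\|\xi\|)$. Since $\|M\|\le2-\mu$, we have for small $\mathcal B$
$$\|\Phi_\varepsilon(u)-\Phi_\varepsilon(u')\|\ge e^{-C\varepsilon}\|u-u'\|,\qquad\varepsilon\le\tfrac12 .$$
Taking a preimage under a composition of such maps, of total step length $t$, therefore multiplies Lebesgue measure by at most $e^{Ct}$.

Let $\mathcal N_1$ be the set of $u\in\mathcal B$ with $G(u)=0$ or $G(\Phi_1(u))=0$. The first condition defines a null set by (H1). For the second, (4.3) shows that $\hat\kappa^TG\circ\Phi_1$ has second derivative $2$ in the direction $v$ at $u^*$. For small $\mathcal B$, this function therefore has at most two zeros on each line parallel to $v$. So $\mathcal N_1$ is null.

Call a nonincreasing, possibly empty, list of steps from $\{2^{-1},\dots,2^{-j}\}$ a *$j$-string* if no value occurs more than twice. Let $\mathcal N_2$ be the set of $u\in\mathcal B$ such that, for every $j$, some $j$-string carries $u$ to a point where $|G|\le4^{-j}$. There are $3^j$ such strings, each of total length less than $2$. The subset of $\mathcal B$ where $|G|\le4^{-j}$ has measure $O(4^{-j})$. Hence $\mathcal N_2$ has measure at most $C(3/4)^j$ for every $j$, and is null.

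Let $\mathcal N$ consist of $\mathcal N_1\cup\mathcal N_2$ and all its preimages under finite compositions of the maps $\Phi_{2^{-j}}$, $j\ge1$. This is a null set. Fix $u^0\in\mathcal D\setminus\mathcal N$.

**The limit run.** Take any sequence $K\to\infty$. We claim that, along a subsequence, each step $\varepsilon_i$ is eventually constant and at most $1/2$, and each iterate converges.

Suppose this has been arranged for the steps before $i$. The limit of the $i$th iterate is not in $\mathcal N_1$, so it is infeasible. For large $K$ the algorithm has therefore not stopped, and (4.6) leaves only finitely many possible values of $\varepsilon_i$. One of them occurs along a subsequence. It cannot be $1$, since (4.4) would then give $G(\Phi_1(u^i))=0$ in the limit. A diagonal argument proves the claim.

We now write $u^i$ for the limits, so that $u^{i+1}=\Phi_{\varepsilon_i}(u^i)$ and $r_i=G(u^i)\ne0$. Inequality (4.6) persists with $h=0$. Since the step $2\varepsilon_i$ was rejected, (4.4) gives
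$$|G(\Phi_{2\varepsilon_i}(u^i))|^2\ge(1-2\varepsilon_i)|r_i|^2. \tag{6.1}$$
By Lemma 5(b) and (4.6), the steps are bounded below until time $t_*$ is reached. Hence $\xi_i\in\mathcal C$ for all large $i$, by Lemmas 5(a) and 4.

LEMMA 7. *The limit run enters $\mathcal U$.*

PROOF. Suppose not. We may discard finitely many terms and renumber whenever convenient, since no iterate lies in $\mathcal N$. So assume that $\xi_i\in\mathcal C$ and $\rho_i=\hat\kappa^Tr_i\le0$ for all $i$. As in (5.3), the ratio $|r_i|/y_i^2$ is bounded. Then (4.6) gives $\varepsilon_iy_i^2\ge c|r_i|$.

Put $\tilde r_i=r_i/\prod_{l<i}(1-\varepsilon_l)$. By (4.9),
$$\tilde r_{i+1}=\tilde r_i+\pi_i(\hat\kappa+O(\delta)),\qquad\pi_i\triangleq\frac{\varepsilon_i^2y_i^2}{\prod_{l\le i}(1-\varepsilon_l)} .$$
Since $\hat\kappa^T\tilde r_i$ never becomes positive,
$$\sum_i\pi_i\le(1+O(\delta))|\rho_0|. \tag{6.2}$$
By (4.8), $\pi_i\ge\varepsilon_i^2y_0^2$. Hence $\varepsilon_i\to0$.

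Next we claim that $|r_i|\le2|\rho_i|$ for all $i$. If this fails, renumber so that it fails at $0$. Then (6.2) gives $|\tilde r_i|\ge|r_0|/3$ for all $i$. Since $\pi_i\ge c\varepsilon_i|\tilde r_i|$, the series $\sum\varepsilon_i$ converges. It follows that $|r_i|$ is bounded below, and by (4.6) so is $\varepsilon_i$. This contradiction proves the claim.

Insert (4.9), with step $2\varepsilon_i$, in (6.1). Using the claim and $(1-2\varepsilon_i)^2\le1-2\varepsilon_i$, we get
$$(1-2\varepsilon_i)|\rho_i|\le(2+O(\delta))\varepsilon_i^2y_i^2 .$$
Together with (4.9) for the accepted step, this gives for large $i$
$$|\rho_i|\le2.1\,\varepsilon_i^2y_i^2,\qquad|\rho_{i+1}|\le|\rho_i|-0.9\,\varepsilon_i^2y_i^2. \tag{6.3}$$
Thus $|\rho_{i+1}|\le\frac47|\rho_i|$, while $y_{i+1}/y_i\to1$. As $\varepsilon_i^2\le|\rho_i|/(0.9y_i^2)$, the steps decay geometrically. So $|y_i|$ decreases to a positive limit $Y$. Summing (6.3), we find for large $i$
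$$\sum_{l\ge i}\varepsilon_l^2\le\frac{|\rho_i|}{0.9Y^2}<3\varepsilon_i^2 .$$
The steps are powers of $1/2$. Hence, from some index on, they are nonincreasing and no value occurs three times. Moreover $|r_i|\le2|\rho_i|\le\varepsilon_i^2$. Starting from that index, the steps of size at least $2^{-j}$ form a $j$-string, which ends at a point with $|G|\le4^{-j}$. The iterate at that index therefore lies in $\mathcal N_2$, a contradiction. ∎

Along our subsequence, some iterate of fixed index thus converges to a point of the open set $\mathcal U$. The uniformity in Theorem 2 shows that $T/K^\theta$, or $T/\ln K$ as appropriate, stays between positive constants along the subsequence. Every sequence $K\to\infty$ has such a subsequence, so the ratio is bounded above and below for all large $K$. Since $\mathcal D\setminus\mathcal N$ has density one, Theorem 1 follows from (3.2) with $\sigma=b=1/2$. ∎

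## 7. Proof of the bounds for arbitrary step lengths

LEMMA 8. *Suppose that a run has $\xi_j\in\mathcal C$, $1\le t_l-t_j\le2$, and $|r_i|\le C\sqrt h\,|y_i|$ for $j\le i\le l$. Then $l-j\ge c\sqrt K\,|y_j|$.*

PROOF. On this stretch $|y_i|\asymp|y_j|$, by (4.8). Sum the $\hat\kappa$-component of (4.9) over $j\le i<l$. This gives
$$\tfrac12\sum\varepsilon_i^2y_i^2\le|r_l|+|r_j|+\sum\varepsilon_i|r_i|+Ch|y_j|\le C\sqrt h\,|y_j| .$$
The Cauchy–Schwarz inequality gives $1\le(l-j)\sum\varepsilon_i^2$, and the result follows. ∎

PROOF OF THEOREM 3. For the lower bounds we may assume that $T$ is finite.

(i) Let $u^0\in\mathcal D$. By Lemma 5(a), we may restart the run at an iterate with $\xi_0\in\mathcal C$ and $|y_0|\ge c$. Put $\beta=2\sigma/\mu>4$. By (4.8) and Bernoulli's inequality,
$$|y_+/y|^\beta\ge(1-2\sigma\varepsilon)e^{-C\varepsilon\chi}.$$
Admissibility and (4.4) therefore imply
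$$\frac{|r_+|^2}{|y_+|^\beta}\le e^{C\varepsilon\chi}\frac{|r|^2}{|y|^\beta}+C\varepsilon h|y|^{2-\beta}.$$
The sum $\sum\varepsilon_i\chi_i$ is bounded by Lemma 4 and (E1). Also $\sum_{l<i}\varepsilon_l|y_l|^{2-\beta}\le C|y_i|^{2-\beta}$, by (4.8) and (E1). Hence
$$|r_i|^2\le C\big(|y_i|^\beta+hy_i^2\big),\qquad i\le T. \tag{7.1}$$

Let $Y=h^{1/(\beta-2)}$. Since $\beta>4$, we have $Y/\sqrt h\to\infty$, whereas $|y_T|\le C\sqrt h$. The first index $j$ with $|y_j|\le Y$ therefore satisfies $|y_j|\asymp Y$ and $t_T-t_j\to\infty$. From that index on, (7.1) gives $|r_i|\le C\sqrt h\,|y_i|$. By Lemma 8,
$$T\ge c\sqrt K\,Y=cK^{\theta_*}.$$

(ii) The vector $v$ is tangent to the feasible manifold, so there are feasible $u^0$ arbitrarily near $u^*$ with $u^0-u^*\in\mathcal C$. For such a start, $J_K(u^0)-J_K(u_h)=O(1)$. Monotonicity and (4.5) give $|r_i|\le C\sqrt h$. While $t_i\le2$ we have $|y_i|\asymp1$, so the run does not stop. Lemma 8 applies with $j=0$.

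(iii) The first assertion is Lemma 3 with $j=0$. For unit steps, (4.5) and (4.7) give $\Delta_i\le CK(1-\mu/2)^{2i}$. ∎

## 8. A problem with one linear state constraint

Let $n=m=1$, $N=3$ and $0<\mu<1/2$. Consider the problem
$$\text{minimize }\ \tfrac12\sum_{k=0}^2u_k^2\quad\text{subject to}\quad x_{k+1}=x_k+\tfrac12(u_k+\mu)^2,\quad x_0=0,\quad x_2=1 .$$
Use the weights of the cost itself, so that $R_k=1$, the other weights vanish, and $H=I$. Here
$$G(u)=\tfrac12(u_0+\mu)^2+\tfrac12(u_1+\mu)^2-1 .$$
The unique solution is $u^*=(1-\mu,1-\mu,0)$, with $\lambda^*=\mu-1$.

The ranks in (H1) are $1,1,0$. The Hessian of the Lagrangian is $\operatorname{diag}(\mu,\mu,1)$, so the eigenvalues in (H2) are $\mu$ and $1$, and $v$ is parallel to $(1,-1,0)$. At $(u^*,0)$ the gain $\Lambda_1$ equals $-1$, and (2.2) gives $\tilde u_1=u_1^*+w_1-\frac12w_0^2$. Hence $\kappa(w)=\frac12w_1^2$, and (H3) holds. The feedback cancels the second-order error made at stage $0$, but not the one made at stage $1$.

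For $\mu=1/8$, Theorem 1 gives $T\asymp K^{3/8}$, and Theorem 3 gives $T\ge cK^{1/3}$ for every admissible choice of steps, both on sets of starts of density one. As $\mu$ ranges over $(0,1/4)$, the exponent in Theorem 1 varies continuously between the limits $1/2$ and $0$. So every exponent in $(0,1/2)$ occurs. In particular, the exponent $1/2$ in Theorem 3(iii) cannot be lowered uniformly over this family, even for typical starts.

REMARK 8.1. The suitability claimed in [13] does hold locally, under (H1) and (H2), if every $\Pi_k$ has full row rank. The rows of $D$ belonging to stages $k,\dots,N-1$ are then independent, and the proof of Lemma 1 gives $\Gamma_k+\Pi_k\Lambda_k=O(h)$. By (2.2),
$$r_+=r+\varepsilon G'd+O(h\varepsilon^2\|\xi\|^2).$$
Thus $\kappa=0$, and the proof of (4.6) bounds the steps below by a constant. Lemma 3 then gives $T=O(\ln K)$ from every nearby start. The power laws arise only when some combination of the constraints at a stage involves the state alone.

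REMARK 8.2. By Lemma 3, a start within $O(K^{-1/2})$ of $u^*$ requires only $O(\ln K)$ iterations. The final control computed for the parameter $K/2$ is such a start. Theorem 2 gives a second remedy on $\mathcal U$, which is to take $\sigma<2\mu$. The example shows that no fixed $\sigma>0$ serves for all problems.
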